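# WHEN DOES DOMAIN GENERALISATION NEED STRONGER REGULARISATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rademacher bounds for domain generalisation (DG) suggest that a model should be regularised at least as strongly for unseen domains as for the domains it was trained on. The evidence for this principle has been experiments and a comparison of upper bounds. We determine when it holds for the risks themselves. Consider a class of pseudo-dimension $d$, trained on $n$ domains with $m$ examples each. If $n\gg d$ and $m\gg d^2$, then for every regulariser and every environment, going below the regularisation strength that is best for seen domains gains a negligible fraction of the DG rate $\sqrt{d/n}$. Both conditions are necessary. For $d^2\le m\le nd$, the largest possible gain is $\sqrt{d/n}\,(d^2/m)^{1/4}$, up to a logarithmic factor. Above the threshold, any DG algorithm over the same class that matches empirical risk minimisation on seen domains also ties with it on unseen ones. Finally, for nested classes in Gaussian environments, we find the exact value of $m$ from which the principle holds with no error term. This value does not depend on the number of domains.

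## 1 INTRODUCTION

A model trained on several source domains may be deployed on new examples from those domains, or on domains it has never met. The two goals can call for different models. *An Investigation of Domain Generalization with Rademacher Complexity* [1] proposes that the second goal calls for the simpler model. Its DG bound contains one more Rademacher term than the standard bound, so it is minimised at a lower complexity. Experiments with linear SVMs and random forests show the same ordering.

However, the minimisers of two upper bounds need not be ordered like the minimisers of the risks they bound. A regulariser might also remove an invariant predictor and keep a shortcut that works only in the source domains. Uniform convergence does not rule this out, since it allows the harm to be as large as the entire gap between seen and unseen domains.

We first prove the principle with no assumption on the environment or the regulariser, and with no convexity or margin condition. The proof establishes something more general. Suppose a learner is no more complex than regularised empirical risk minimisation (ERM), and no worse on seen domains. Then the two lose almost the same amount when moved to unseen domains. The error is governed by the *product* of the two Rademacher complexities that appear in [1].

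We then show that the resulting sample size requirement is sharp. About $d$ examples suffice to estimate all risks in a domain to constant accuracy, but the principle needs more than $d^2$. With fewer, it can fail by a constant fraction of the DG rate, however many domains are available.

Our findings are as follows. (i) If $n\gg d$ and $m\gg d^2$, the seen-domain optimum is a safe lower limit for the regularisation strength. (ii) If either condition fails, there are problems in which every strength at or above that optimum is worse than no regularisation. (iii) Above the threshold, choosing among DG algorithms by instance-wise validation reproduces the DG performance of ERM, in every environment. (iv) In Gaussian environments there is an exact threshold in $m$, valid even with one source domain.

## 2 RELATED WORK

**Theory of the DG Setting** We use the model of [3], in which domains are drawn independently from an environment. Uniform bounds in this model include [1; 4], and [5] characterises, up to logarithms, the number of domains needed to do well on most unseen domains. Motivated by the DomainBed study [6], the follow-up [2] to [1] shows that ERM has the minimax rate in several DG settings. These results do not order the two optimal regularisation strengths. Moreover, minimax optimality concerns the hardest environment, whereas our comparison with ERM holds in each environment separately. It limits how far equally accurate learners can differ out of domain, a phenomenon known as underspecification [7].

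**Regularisation under Shift** For ridge regression and a fixed target distribution, [8] gives conditions that determine the sign of the optimal penalty, and shows that a shift can make it negative. We treat arbitrary classes and penalties, with a random target domain. The distinction between seen and unseen domains parallels that between conditional and marginal model selection in mixed models [9]. Our Gaussian analysis uses Stein's identity in the usual way [10]. Degrees of freedom need not decrease under regularisation [11], so the ordering is not automatic even there.

**Stability of Near-Minimisers** The closest precursor of our upper bound technique is [12], which shows asymptotically that almost-minimisers of the empirical risk over a Donsker class are close to each other. A finite-sample analogue for convex classes and squared loss is in [13]. Our Lemma 1 is a tool of this type, and uses the familiar idea that a random perturbation separates competing optima. Our lower bound exploits the classical fact that a maximum of many independent variables fluctuates less than each of them; see [14].

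## 3 COMPARING RISK ON SEEN AND UNSEEN DOMAINS

**Two notions of risk.** Domains $p_1,\dots,p_n$ are drawn independently from an environment $\mathcal E$, and $m$ examples are drawn independently from each. Except in Section 3.4, the loss $\ell$ takes values in $[0,1]$. Let $L_p(f)$ be the risk of $f\in\mathcal F$ on domain $p$, and let $\hat L(f)$ be its average loss on the $mn$ training examples. The seen and unseen risks are

$$\bar L(f)=\frac1n\sum_{j=1}^nL_{p_j}(f),\qquad L^{\mathcal E}(f)=\mathbb E_{p\sim\mathcal E}[L_p(f)].$$

A *learner* is any random element $\hat g$ of $\mathcal F$. It may use domain labels, validation data and internal randomness. Its in-domain risk, out-of-domain risk and *transfer gap* are

$$I(\hat g)=\mathbb E[\bar L(\hat g)],\qquad O(\hat g)=\mathbb E[L^{\mathcal E}(\hat g)],\qquad G(\hat g)=O(\hat g)-I(\hat g).$$

We assume that the minimisers below exist and that all suprema and selections are measurable. The letters $c,C$ denote positive absolute constants.

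**Complexity.** The empirical Rademacher complexity on $N$ examples is $\mathbb E_s\sup_f\frac1N\sum_is_i\ell(f(x_i),y_i)$, where the $s_i$ are independent uniform signs. Write $\mathcal R_{mn}$ for its expectation on the whole training set, and $\mathcal R_n\le 1/2$ for its expectation on one example per domain. Symmetrisation [1, Appendix A] gives

$$\mathbb E\sup_f(\bar L-\hat L)(f)\le2\mathcal R_{mn},\qquad \mathbb E\sup_f(L^{\mathcal E}-\bar L)(f)\le2\mathcal R_n.\tag{1}$$

We say that $\mathcal F$ has *dimension at most $d$*, for an integer $d\geq 1$, if its loss class has pseudo-dimension at most $d$. This covers classifiers of VC dimension $d$ under zero-one loss, and every class with $|\mathcal F|\le2^d$.

**Regularisation paths.** Given a regulariser $\Omega:\mathcal F\to[0,\infty)$ and a set of strengths $\Lambda\subseteq[0,\infty)$, let $\hat f_\lambda$ minimise $\hat L+\lambda\Omega$. Let $\lambda_{\rm seen}$ be any minimiser of $I(\hat f_\lambda)$ over $\Lambda$. Define the *reversal*

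$$\Gamma=\inf_{\lambda\in\Lambda,\ \lambda\ge\lambda_{\rm seen}}O(\hat f_\lambda)-\inf_{\lambda\in\Lambda}O(\hat f_\lambda).$$

This is the price of following the advice of [1] and never regularising less for DG.

### 3.1 Bounding the Difference Between Transfer Gaps

We measure how differently two models respond to a change of domain by

$$\sigma(f,g)^2=\operatorname{Var}_{p\sim\mathcal E}[L_p(f)-L_p(g)]\le1.$$

The associated local complexity is

$$\omega(r)=\sup_{r\le t\le1}\frac rt\,\mathbb E[Z(t)],\qquad Z(t)=\sup_{\sigma(f,g)\le t}\big|(L^{\mathcal E}-\bar L)(f)-(L^{\mathcal E}-\bar L)(g)\big|.$$

**Theorem 1.** *Let $P:\mathcal F\to[0,\infty]$ be a fixed penalty that is finite somewhere, and let $\hat f$ minimise $\hat L+P$. Let $\hat g$ be any learner such that, for some $\alpha\ge0$,*

$$I(\hat g)+\mathbb E[P(\hat g)]\le I(\hat f)+\mathbb E[P(\hat f)]+\alpha.\tag{2}$$

*If $r\in(0,1]$ satisfies $r\ge\min\{1,\,46\sqrt{\mathcal R_n(1+n\mathcal R_{mn}+n\alpha)}\}$, then*

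$$|G(\hat g)-G(\hat f)|\le C\left(\omega(r)+r\sqrt{\frac{\ln(e/r)}n}+\frac{\ln(e/r)}n\right).$$

To specialise this result, put

$$\rho_\alpha=\min\left\{1,\Big(\frac{d^2}m+\frac dn+\alpha^2nd\Big)^{1/4}\right\},\qquad \varepsilon_\alpha=\sqrt{\frac dn}\;\rho_\alpha\sqrt{\ln(e/\rho_\alpha)}.$$

**Corollary 1.** *If $\mathcal F$ has dimension at most $d$, then (2) implies $|G(\hat g)-G(\hat f)|\le C\varepsilon_\alpha$. If $|\mathcal F|\le2^d$ and $m\le2^d$, the logarithmic factor can be omitted.*

Both proofs are in Appendix A.

**Discussion** Each transfer gap can be of order $\sqrt{d/n}$, and (1) gives nothing better for their difference. Corollary 1 shows that the leading terms cancel when $\rho_\alpha$ is small. It makes no reference to how $\hat g$ was trained, so it covers invariance penalties, feature alignment and robust objectives whenever they satisfy (2).

### 3.2 Unseen Domains Need at Least as Much Regularisation

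**Theorem 2.** *Let $\mathcal F$ have dimension at most $d$. For every environment, every regulariser and all $\lambda<\lambda'$,*

$$I(\hat f_{\lambda'})\le I(\hat f_\lambda)\quad\Longrightarrow\quad O(\hat f_{\lambda'})\le O(\hat f_\lambda)+C\varepsilon_0.$$

*In particular, $\Gamma\le C\varepsilon_0$. The same holds if $\hat f_\lambda$ is ERM over subclasses $\mathcal F_\lambda\subseteq\mathcal F$ that shrink as $\lambda$ grows.*

*Proof.* Adding the optimality inequalities for $\hat f_\lambda$ and $\hat f_{\lambda'}$ gives $\Omega(\hat f_{\lambda'})\le\Omega(\hat f_\lambda)$. Hence (2) holds with $P=\lambda\Omega$, $\hat f=\hat f_\lambda$, $\hat g=\hat f_{\lambda'}$ and $\alpha=0$. For nested classes, take $P=0$ on $\mathcal F_\lambda$ and $P=\infty$ elsewhere. Now apply Corollary 1 and $O=I+G$. Taking $\lambda'=\lambda_{\rm seen}$ bounds $\Gamma$. □

**Discussion** The two directions are not symmetric. For every $m$, regularising *more* than $\lambda_{\rm seen}$ can gain $c\sqrt{d/n}$ (Appendix B.3). Regularising *less* gains only $o(\sqrt{d/n})$ once $m\gg d^2$ and $n\gg d$.

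### 3.3 The Threshold Is Quadratic in the Dimension

**Theorem 3.** *For all integers $n,d\ge800$ and $m\ge1$, there are a class with $|\mathcal F|\le2^d$, a regulariser, and an environment with only covariate shift, such that on the full path $\Lambda=[0,\infty)$,*

$$\Gamma\ge c\,\min\Big\{1,\sqrt{\tfrac dn}\Big\}\,\min\Big\{1,\Big(\frac{d^2}m\Big)^{1/4}+\sqrt{\tfrac dn}\Big\}.$$

*This holds for every deterministic tie-breaking rule and every choice of $\lambda_{\rm seen}$.*

The construction is in Appendix B. Let $\Gamma^*(n,m,d)$ be the supremum of $\Gamma$ over all problems of dimension at most $d$. Theorems 2 and 3 together show that, along any sequence with $n,d\ge800$,

$$\frac{\Gamma^*(n,m,d)}{\min\{1,\sqrt{d/n}\}}\to0\qquad\Longleftrightarrow\qquad\frac m{d^2}\to\infty\ \text{ and }\ \frac nd\to\infty.$$

For $d^2\le m\le nd$ they also give the rate:

$$c\sqrt{\frac dn}\Big(\frac{d^2}m\Big)^{1/4}\le\Gamma^*(n,m,d)\le C\sqrt{\frac dn}\Big(\frac{d^2}m\Big)^{1/4}\sqrt{\ln\frac{em}{d^2}}.$$

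In this range, for classes of at most $2^d$ models and $m\le2^d$, the bounds match up to constants.

**Discussion** The intuition for $d^2$ is as follows. The best of exponentially many shortcuts looks better on the source domains than it really is, by about $\sqrt{d/n}$. Its apparent risk fluctuates by only $1/\sqrt{nd}$, so it can reliably come this close to tying with an invariant model. A regulariser that prefers the shortcut then costs about $1/\sqrt{nd}$ on seen domains. The same regulariser can save $\sqrt{d/(mn)}$ by preventing ordinary overfitting. The saving exceeds the cost when $m\lesssim d^2$.

### 3.4 An Exact Threshold for Any Number of Domains

By Theorem 3, a guarantee for few domains requires an assumption on the environment. We consider Gaussian random effects. A domain is a vector $u\sim N(0,B)$ in $\mathbb R^k$, and its examples are $z\sim N(\theta+u,W)$, where $B$ and $W$ are positive definite. A model is a vector $f\in\mathbb R^k$, with loss $\|z-f\|^2$. For instance, $z$ may list the responses at $k$ fixed inputs, and $f$ the predictions of a tree or network at those inputs.

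Let $c_1\ge\dots\ge c_k>0$ be the eigenvalues of $B^{-1}W$. For a nonempty compact $\mathcal F\subset\mathbb R^k$, write $I(\mathcal F)$ and $O(\mathcal F)$ for the risks of ERM over $\mathcal F$.

**Theorem 4.** *For any $n,m\ge1$ and any $\theta,B,W$, the following are equivalent.*

*(a) For all nonempty compact $\mathcal F_1\subseteq\mathcal F_2$, if $I(\mathcal F_1)\le I(\mathcal F_2)$ then $O(\mathcal F_1)\le O(\mathcal F_2)$.*

*(b)* $\displaystyle\sum_{i=1}^k\frac{c_1-c_i}{m+c_i}\le1.$

The proof is in Appendix C.

**Discussion** Statement (a) gives $\Gamma=0$ for every nested family of compact classes, convex or not. The sum in (b) is non-increasing in $m$, so (b) defines a threshold. Writing $S=\sum_i(c_1-c_i)$, the principle holds when $m\ge S$ and fails when $m<S-c_1$. It holds for every $m$ if $B$ is proportional to $W$. The number of domains plays no role, which is consistent with [1] observing the ordering on benchmarks with a few large domains.

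### 3.5 Consequences for Model Selection

Instance-wise validation draws $m$ fresh examples from each source domain and selects the candidate with the smallest average loss on them.

**Corollary 2.** *Let $\mathcal F$ have dimension at most $d$, and use instance-wise validation to select among at most $e^d$ candidates, all fitted without the validation data.*

*(a) If the candidates are the $\hat f_\lambda$, $\lambda\in\Lambda$, and $\hat\lambda$ is selected, then $O(\hat f_{\max\{\lambda,\hat\lambda\}})\le O(\hat f_\lambda)+C\varepsilon_0$ for every $\lambda\in\Lambda$.*

*(b) If the candidates are arbitrary learners in $\mathcal F$, one of which is an ERM $\hat f$ over $\mathcal F$, then the selected learner $\hat g$ satisfies $|O(\hat g)-O(\hat f)|\le C\varepsilon_0$.*

The proof is in Appendix A.4. By (a), a costly domain-wise search may start from the instance-wise choice and move upwards. By (b), above the threshold, instance-wise validation gives the DG performance of ERM even when a much better candidate is available. This supports the preference of [1] for domain-wise validation.

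## 4 CONCLUSION

We asked when DG needs at least as much regularisation as learning for seen domains. Without assumptions on the environment, this holds up to lower-order terms exactly when $n\gg d$ and $m\gg d^2$. For nested classes in Gaussian environments, it holds without error exactly when $m$ reaches an explicit spectral threshold.

The results have limits. They concern expected risks, with the same loss used for training and evaluation. Theorem 2 is small relative to the worst-case DG rate, which can exceed the excess risk of an easy problem. For $m\gg nd$, we only locate $\Gamma^*$ between $d/n$ and $(d/n)^{3/4}$, up to a logarithm. This gap does not affect the threshold.

## A PROOF OF THE UPPER BOUNDS

### A.1 Near-Minimisers Respond Alike to Domain Shift

Let $D(f)=(\bar L+P)(f)-\inf_g(\bar L+P)(g)\ge0$.

**Lemma 1.** *If two learners satisfy $\mathbb E[D(\hat f)+D(\hat g)]\le\delta$, then $\mathbb E[\sigma(\hat f,\hat g)]\le8\sqrt{2\mathcal R_n(1+4n\delta)}$.*

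*Proof.* Fix any $w\in(0,1]$ with $w\ge2\mathcal R_n$. Draw $k\geq 1$ further domains $p_{n+1},\dots,p_{n+k}$, independently of everything else. Define

$$u_j=L^{\mathcal E}-L_{p_j},\qquad U_N=\sum_{j\le N}u_j,\qquad a=n(L^{\mathcal E}+P),\qquad\Phi_N=\mathbb E\sup_f(U_N-a)(f).$$

The offset $a$ does not depend on $N$, and $U_n-a=-n(\bar L+P)$. We bound $\Phi_{n+k}-\Phi_n$ from both sides.

The function $U_{n+k}$ is the average of $(1+k/n)\sum_{j\in J}u_j$ over all $n$-element subsets $J$ of $\{1,\dots,n+k\}$. Convexity of the supremum, exchangeability and (1) therefore give

$$\Phi_{n+k}\le\mathbb E\sup_f\big((1+k/n)U_n-a\big)(f)\le\Phi_n+kw.\tag{3}$$

Put $V=U_{n+k}-U_n$. Conditionally on $(\hat f,\hat g)$, both $V(\hat f)$ and $V(\hat g)$ have mean zero. Restricting the supremum to these two models gives

$$\Phi_{n+k}\ge\Phi_n-n\delta+\mathbb E\max\{V(\hat f),V(\hat g)\}=\Phi_n-n\delta+\tfrac12\mathbb E|V(\hat f)-V(\hat g)|.\tag{4}$$

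For fixed $f,g$, the variable $X=V(f)-V(g)$ is a sum of $k$ independent centred terms, each at most 2 in absolute value. With $s=\sqrt k\,\sigma(f,g)$, we have $\mathbb EX^2=s^2$ and $\mathbb EX^4\le3s^4+4s^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ yields

$$\mathbb E|X|\ge\frac{s^2}{\sqrt{3s^2+4}}\ge\frac{s^2}{2(s+1)}\ge\frac{s-1}2.$$

Set $A=1+4n\delta$. Combining the last display with (3) and (4),

$$\mathbb E[\sigma(\hat f,\hat g)]\le A/\sqrt k+4w\sqrt k.$$

For $k=\lceil A/(4w)\rceil$, the right side is at most $4\sqrt{Aw}+4w\le8\sqrt{Aw}$. Take the infimum over $w$. □

### A.2 Proof of Theorem 1

*Proof.* For every fixed $f$ we have $(\hat L+P)(\hat f)\le(\hat L+P)(f)$. Taking conditional expectations gives

$$\mathbb E[(\hat L+P)(\hat f)\mid p_1,\dots,p_n]\le\inf_f(\bar L+P)(f).$$

By (1), $\mathbb E[D(\hat f)]\le2\mathcal R_{mn}$. By (2), $\mathbb E[D(\hat g)]\le2\mathcal R_{mn}+\alpha$. Lemma 1 with $\delta=4\mathcal R_{mn}+\alpha$, together with $\sigma\le1$, shows that

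$$\mathbb E[\sigma(\hat f,\hat g)]\le r.$$

Since $|G(\hat g)-G(\hat f)|\le\mathbb E[Z(\sigma(\hat f,\hat g))]$, it remains to control $Z$ at this random radius.

The variable $Z(t)$ is the supremum of an empirical average over $n$ independent domains. The functions involved are centred, bounded by 2, and have variance at most $t^2$. Bousquet's inequality [15] states that, with probability at least $1-e^{-x}$,

$$Z(t)\le\mathbb EZ(t)+\sqrt{\frac{2x(t^2+4\mathbb EZ(t))}n}+\frac{2x}{3n}\le2\mathbb EZ(t)+t\sqrt{\frac{2x}n}+\frac{3x}n.\tag{5}$$

Take $x=3\ln(e/r)$ and the radii $t_i=\min\{2^ir,1\}$ for $0\le i\le\lceil\log_2(1/r)\rceil$. There are at most $2/r$ radii, so (5) holds for all of them on an event $E$ with $\Pr(E^c)\le r^2$.

Let $\tau$ be the smallest $t_i$ that is at least $\sigma(\hat f,\hat g)$. Then $\tau\le r+2\sigma(\hat f,\hat g)$, so $\mathbb E\tau\le3r$. Using $\mathbb EZ(t_i)\le(t_i/r)\omega(r)$, we obtain

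$$\mathbb E[Z(\tau)1_E]\le6\omega(r)+3r\sqrt{2x/n}+3x/n.$$

Replacing one domain changes $Z(1)$ by at most $2/n$, so the Efron–Stein inequality gives $\operatorname{Var}Z(1)\le1/n$. By Cauchy–Schwarz,

$$\mathbb E[Z(\tau)1_{E^c}]\le r\big(\mathbb EZ(1)+n^{-1/2}\big)\le\omega(r)+r/\sqrt n.$$

Adding the last two displays proves the theorem. □

### A.3 Proof of Corollary 1

*Proof.* The claim is trivial if $d>n$, so assume $d\le n$. By [16], the loss class has $L_2(Q)$ covering numbers at most $(C/\eta)^{2d}$ at scale $\eta\le1$, for every probability measure $Q$. Dudley's entropy integral gives $\mathcal R_n\le C\sqrt{d/n}$ and $\mathcal R_{mn}\le C\sqrt{d/(mn)}$. Theorem 1 therefore applies with $r=\min\{1,C'\rho_\alpha\}$, for an absolute constant $C'\ge1$. Note that $\sqrt{d/n}\le r^2$.

Write $\ell_f$ for the loss function of $f$, and $u_f(p)=L^{\mathcal E}(f)-L_p(f)$. For a distribution $Q$ over domains, let $\bar Q$ be the corresponding mixture over examples. Jensen's inequality gives

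$$\|u_f-u_g\|_{L_2(Q)}\le\|\ell_f-\ell_g\|_{L_2(\bar Q)}+\|\ell_f-\ell_g\|_{L_2(\bar{\mathcal E})}\le2\|\ell_f-\ell_g\|_{L_2((\bar Q+\bar{\mathcal E})/2)}.$$

Hence the differences $u_f-u_g$ have uniform covering numbers at most $(C/\eta)^{4d}$. For a class with these covering numbers, envelope 2 and second moments at most $t^2\le 1$, the maximal inequality [17, Corollary 5.1] gives

$$\mathbb EZ(t)\le C\left(t\sqrt{\frac{d\ln(e/t)}n}+\frac{d\ln(e/t)}n\right).$$

Thus $\omega(r)$ is at most the same expression at $t=r$. Because $\sqrt{d/n}\le r^2$ and $r\sqrt{\ln(e/r)}\le1$, every term in Theorem 1 is at most $Cr\sqrt{d\ln(e/r)/n}$. This is at most a constant times $\varepsilon_\alpha$.

If $|\mathcal F|\le2^d$, Bernstein's maximal inequality over at most $4^d$ pairs gives $\mathbb EZ(t)\le C(t\sqrt{d/n}+d/n)$. If also $m\le2^d$, then $r\ge m^{-1/4}$ implies $\ln(e/r)\le2d$. Every term in Theorem 1 is then at most $Cr\sqrt{d/n}$. □

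### A.4 Proof of Corollary 2

*Proof.* Let $\tilde L$ be the validation risk. In (a), put $\hat f=\hat f_\lambda$, $\hat g=\hat f_{\max\{\lambda,\hat\lambda\}}$ and $P=\lambda\Omega$. In (b), put $P=0$. In both cases $P(\hat g)\le P(\hat f)$ and $\tilde L(\hat g)\le\tilde L(\hat f)$.

Condition on the domains and the fitted candidates. Then $\tilde L(\hat f)$ is unbiased for $\bar L(\hat f)$, and Hoeffding's maximal inequality gives

$$I(\hat g)-I(\hat f)\le\mathbb E\max_{\text{candidates }g}(\bar L-\tilde L)(g)\le\alpha:=\sqrt{d/(2mn)}.$$

So (2) holds. Since $\alpha\le\varepsilon_0$ and $\varepsilon_\alpha\le2\varepsilon_0$, Corollary 1 gives $O(\hat g)\le O(\hat f)+C\varepsilon_0$. In (b) we also have $I(\hat f)-I(\hat g)\le\mathbb E[D(\hat f)]\le2\mathcal R_{mn}\le C\varepsilon_0$. Corollary 1 then gives the opposite inequality. □

## B PROOF OF THEOREM 3

### B.1 The Minimum of Many Binomials

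**Lemma 2.** *For integers $N\ge d\ge800$, put $h=\sqrt{Nd}/10$, $t=\lfloor N/2-h\rfloor$ and $q=\lfloor N/h\rfloor$. There is an integer $K$ with $K+1\le2^{d/2}$ such that the minimum $T$ of $K$ independent $\mathrm{Bin}(N,1/2)$ variables satisfies $\Pr(T\le t)\ge1-1/e$ and*

$$\frac{c_*}q\le\Pr(T=i)\le\frac{C_*}q\qquad\text{for all integers }t-q<i\le t.$$

*Here $c_*=e^{-12}/4$ and $C_*=2e^{12}$.*

*Proof.* The assumptions give $80\le h\le N/10$, $10\le q\le h/8$ and $q\ge N/(2h)$. Let $b(i)$ be the binomial mass function, let $F=\sum_{i\le t}b(i)\le1/2$, and put $K=\lceil1/F\rceil$.

The reverse Chernoff bound of [18] states that $\Pr(\mathrm{Bin}(N,1/2)\le(1-\zeta)N/2)\ge e^{-9\zeta^2N/2}$ whenever $0<\zeta\le1/2$ and $\zeta^2N/2\ge3$. Taking $\zeta=2h/N$ gives $F\ge e^{-0.18d}$. Hence $K+1\le e^{0.18d}+2\le2^{d/2}$. Also $\Pr(T>t)=(1-F)^K\le1/e$.

For $1\le i\le t$,

$$\frac{b(i-1)}{b(i)}=\frac i{N-i+1}\le1-\frac{2h}N,$$

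so $F\le b(t)N/(2h)\le q\,b(t)$. For $t-q<i\le t$, the same ratio is at least

$$\frac{N/2-2h}{N/2+2h}\ge e^{-12h/N}.$$

In this window we therefore have $e^{-12}b(t)\le b(i)\le b(t)$, which gives $F\ge e^{-12}q\,b(t)$. It follows that $e^{-12}F/q\le b(i)\le e^{12}F/q$ throughout the window. Finally,

$$Kb(i)(1-F)^{K-1}\le\Pr(T=i)\le Kb(i),$$

where $1\le KF\le2$ and $(1-F)^{K-1}\ge(1-F)^{1/F}\ge1/4$. □

### B.2 Construction and Analysis

If $n<d$, we use the construction with $d$ replaced by $n$. So assume $n\ge d$. Let $h,t,q,K$ be given by Lemma 2 with $N=n$, and let $K'$ be the integer given by Lemma 2 with $N=mn$.

**Parameters.** For a small absolute constant $c_0\le1/40$, put

$$v=\min\{1,(d^2/m)^{1/4}\},\qquad x=c_0\min\{qv,(qv)^2\},\qquad\eta=\frac xn,\qquad\pi=\frac{20x+1}q,$$

$$\mu=\frac{t-q+1-\min\{x,1\}/2}n,\qquad\beta=80C_*\eta\pi,\qquad\gamma=\frac1{20}\sqrt{\frac d{mn}}.$$

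Then $0\le\mu\le1/2-h/n$. Since $x(20x+1)\le21c_0(qv)^2$, $q\le10\sqrt{n/d}$ and $v^2\le d/\sqrt m$, we have $\beta\le16800\,C_*c_0\sqrt{d/(mn)}$. We also have $\eta\le c_0h/n$. We can therefore fix $c_0$ so that

$$\beta\le\gamma\qquad\text{and}\qquad\beta\le\frac{c_*\pi}{82}\cdot\frac hn.\tag{6}$$

**The problem.** A domain is a uniformly random vector $b\in\{0,1\}^K$. An input from that domain is a pair $(b,e)$, where $e\in\{0,1\}^{K'}$ is uniform and drawn afresh for each example. The label is always zero and the loss is absolute error, so only the inputs shift.

Models are indexed by $(a,s)\in\{0,\dots,K\}\times\{0,\dots,K'\}$, so there are at most $2^d$. Model $(a,s)$ predicts $(A_a+B_s)/2\in[0,1]$, where

$$A_0=\mu,\quad A_a=b_a\ \ (a\ge1),\qquad B_0=\tfrac12-\beta,\quad B_s=\tfrac12+\tfrac\beta\gamma\big(e_s-\tfrac12\big)\ \ (s\ge1).$$

The regulariser is $\Omega(a,s)=\tfrac12(\eta\,1[a=0]+\beta\,1[s\ne0])$.

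The objective separates in $a$ and $s$. Write $I(\hat f_\lambda)=\frac12(I_A(\lambda)+I_B(\lambda))$ for the two contributions, and likewise for $O$. The sample space and the class are finite, so $I(\hat f_\lambda)$ takes finitely many values and $\lambda_{\rm seen}$ exists.

**The first component.** Let $M$ be the smallest training mean of $b_a$ over $a\ge1$. The learner chooses a shortcut $a\ge1$ if $M<\mu+\lambda\eta$, and chooses $a=0$ if $M>\mu+\lambda\eta$.

The interval $(n\mu,n\mu+x)$ contains at least $\max\{1,x/2\}\ge(20x+1)/41$ integers. The interval $[n\mu,n\mu+20x]$ contains at most $20x+1$ integers, and all of them lie in $(t-q,t]$. By Lemma 2,

$$\Pr(\mu<M<\mu+\eta)\ge c_*\pi/41,\qquad\Pr(\mu\le M\le\mu+20\eta)\le C_*\pi.$$

In this component, seen risk equals training risk. Therefore

$$I_A(\lambda)\ge I_A(0)\ \text{ for all }\lambda,\qquad I_A(20)\le I_A(0)+20\eta\,C_*\pi=I_A(0)+\beta/4.\tag{7}$$

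Every shortcut has unseen risk $1/2\ge\mu+h/n$. Therefore

$$O_A(\lambda)\ge O_A(0)+\frac{c_*\pi}{41}\cdot\frac hn\qquad\text{for all }\lambda\ge1.\tag{8}$$

**The second component.** In every domain, each $s\ge1$ has risk $1/2$. Writing $\hat s_\lambda$ for the chosen index,

$$I_B(\lambda)=O_B(\lambda)=\tfrac12-\beta+\beta\Pr(\hat s_\lambda\ne0).\tag{9}$$

Let $M'$ be the smallest training mean of $e_s$ over $s\ge1$. The learner chooses $s\ne0$ if $M'<1/2-(1+\lambda)\gamma$, and chooses $s=0$ under the opposite strict inequality.

Lemma 2 gives $\Pr(M'\le1/2-2\gamma)\ge1-1/e$. Hence $\Pr(\hat s_\lambda\ne0)\ge1-1/e$ for every $\lambda<1$. On the other hand, Hoeffding's inequality gives

$$\Pr(\hat s_{20}\ne0)\le K'e^{-2mn(21\gamma)^2}\le2^{d/2}e^{-2d}\le1/4.$$

**Combining the components.** By (7) and (9), every $\lambda<1$ satisfies

$$2\big(I(\hat f_\lambda)-I(\hat f_{20})\big)\ge\beta\left(1-\tfrac1e-\tfrac14-\tfrac14\right)>0.$$

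Thus $\lambda_{\rm seen}\ge1$. By (6), (8) and (9), every $\lambda\ge1$ satisfies

$$2\big(O(\hat f_\lambda)-O(\hat f_0)\big)\ge\frac{c_*\pi}{41}\cdot\frac hn-\beta\ge\frac{c_*\pi}{820}\sqrt{\frac dn}.$$

It remains to bound $\pi$ from below. We always have $\pi\ge1/q\ge\frac1{10}\sqrt{d/n}$. If $qv\le1$ then $\pi\ge1/q\ge v$, and otherwise $\pi\ge20c_0v$. Hence $\pi\ge c(v+\sqrt{d/n})$, which proves Theorem 3. □

### B.3 The Gain from Stronger Regularisation

Let $n\ge d\ge800$. Use only the predictors $A_a$, now with $\mu=1/2-h/(2n)$ and $\Omega(a)=1[a\ne0]$. Seen risk equals training risk, so $\lambda=0$ minimises it. At $\lambda=0$, a shortcut is chosen with probability at least $1-1/e$. At $\lambda=1$, the model $a=0$ is always chosen. For every $m$, it follows that

$$O(\hat f_0)-O(\hat f_1)\ge\Big(1-\frac1e\Big)\frac h{2n}\ge\frac1{40}\sqrt{\frac dn}.$$

## C PROOF OF THEOREM 4

*Proof.* Let $\bar z$ be the mean of all training examples, and let $\bar u$ be the mean of the $n$ domain vectors. Then $\bar z\sim N(\theta,\Sigma)$ with $\Sigma=B/n+W/(mn)$. By simultaneous diagonalisation, there is an invertible matrix $H$ with

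$$HH^\top=\Sigma,\qquad H\operatorname{diag}(\nu)H^\top=\frac W{mn},\qquad\nu_i=\frac{c_i}{m+c_i}.$$

Write $\bar z=\theta+H\xi$, where $\xi$ is standard Gaussian. Gaussian conditioning gives

$$\mathbb E[\bar z-\theta-\bar u\mid\bar z]=H\operatorname{diag}(\nu)\xi.\tag{10}$$

For compact $\mathcal F$, the function $\varphi_{\mathcal F}(z)=\max_{f\in\mathcal F}(2\langle f,z\rangle-\|f\|^2)$ is convex and Lipschitz. Almost surely it is differentiable at $\bar z$. The ERM is then unique and equals $\frac12\nabla\varphi_{\mathcal F}(\bar z)$. Up to terms that do not depend on $\mathcal F$,

$$L^{\mathcal E}(\hat f)=-\varphi_{\mathcal F}(\bar z)+\langle\nabla\varphi_{\mathcal F}(\bar z),\bar z-\theta\rangle,\qquad\bar L(\hat f)=-\varphi_{\mathcal F}(\bar z)+\langle\nabla\varphi_{\mathcal F}(\bar z),\bar z-\theta-\bar u\rangle.$$

For $\mathcal F_1\subseteq\mathcal F_2$, put $\psi(\xi)=(\varphi_{\mathcal F_2}-\varphi_{\mathcal F_1})(\theta+H\xi)\ge0$. Stein's identity gives $\mathbb E[\xi_i\partial_i\psi]=\mathbb E[(\xi_i^2-1)\psi]$. Together with (10), this yields

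$$\Delta_O:=O(\mathcal F_1)-O(\mathcal F_2)=\mathbb E\big[\psi(\xi)\,(1+k-\|\xi\|^2)\big],\tag{11}$$

$$\Delta_I:=I(\mathcal F_1)-I(\mathcal F_2)=\mathbb E\Big[\psi(\xi)\Big(1+\sum_i\nu_i-\sum_i\nu_i\xi_i^2\Big)\Big].\tag{12}$$

Define

$$\kappa=1+\sum_i\nu_i-(k+1)\nu_1=(1-\nu_1)\Big(1-\sum_i\frac{c_1-c_i}{m+c_i}\Big).$$

Condition (b) says exactly that $\kappa\ge0$. In that case,

$$\Delta_I-\nu_1\Delta_O=\mathbb E\Big[\psi(\xi)\Big(\kappa+\sum_i(\nu_1-\nu_i)\xi_i^2\Big)\Big]\ge0.$$

Since $\nu_1>0$, this proves (a).

Conversely, suppose $\kappa<0$. Choose $\xi^\circ=(s,0,\dots,0)$ with $0<1+k-s^2<-\kappa/\nu_1$. At $\xi^\circ$, the factor multiplying $\psi$ in (11) is positive. The factor in (12) equals $\kappa+\nu_1(1+k-s^2)$, which is negative. Both signs persist in a neighbourhood of $\xi^\circ$.

Let $z^\circ=\theta+H\xi^\circ$, let $e_1,\dots,e_k$ be the standard basis, and for $\tau>0$ take

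$$\mathcal F_1=\{z^\circ\pm\tau e_i:1\le i\le k\},\qquad\mathcal F_2=\mathcal F_1\cup\{z^\circ\}.$$

Then $(\varphi_{\mathcal F_2}-\varphi_{\mathcal F_1})(z)=(\tau^2-2\tau\|z-z^\circ\|_\infty)_+$. For small $\tau$, the function $\psi$ is supported in the neighbourhood above and is positive on a nonempty open set. Hence $\Delta_I<0<\Delta_O$, and (a) fails. □
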